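# When Is Oversampled Adaptive Sensing Ineffectual? A Parity Law for $p$-th Power Distortions with $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversampled adaptive sensing (OAS) steers its projections by conditional distortions, and it is known to gain nothing on Gaussian signals. This paper asks whether any other prior has this property. We consider i.i.d. samples with a finite $p$-th moment, Gaussian noise, an average energy budget, and the distortion $|x-\hat x|^p$ with $p\ge2$. If $p$ is an even integer, a single adaptation step strictly outperforms all non-adaptive schemes, for every non-Gaussian prior and at every signal-to-noise ratio (SNR). For every other $p>2$ and any given SNR, we construct non-Gaussian log-concave priors on which no adaptive scheme gains, whatever its projections and oversampling factor. The same dichotomy decides whether a constant conditional distortion forces a Gaussian prior. For every $p\ge2$, only Gaussian priors admit no gain at all SNRs simultaneously.

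## I. Introduction

An OAS system [1], [2] has $K$ sensors and a fixed amount of time to acquire $N$ signal samples through noisy linear projections. It cuts this time into $M$ subframes, and each subframe is followed by three operations:

(a) A Bayesian estimator recovers the samples.

(b) The conditional distortion of each sample is computed for a chosen distortion function.

(c) The next projection is adapted to these distortions.

Whether this loop pays off depends on the prior. Earlier results fall into two groups. 1) Some exhibit settings without gain. Whittle and Lane [3] describe models in which the best sequential estimator has a fixed sample size. Gaussian priors are the standard example; see [1], [4], [5]. 2) Others quantify the gain for particular priors, such as binary [5] and Bernoulli–Gaussian [1], [2], [6] ones, or bound it for sparse signals [7].

### A. Which Priors Admit a Gain?

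The introduction of [2] places the dividing line between mixture priors, which benefit from adaptation, and absolutely continuous priors, which are said not to. The framework of [2] allows a generic distortion function. This suggests a converse question, which we have not found in the literature: *if adaptation is ineffectual, must the prior be Gaussian?*

Two works come closest. Ekström, Karatzas and Vaicenavicius [5] study scalar sequential estimation under the mean squared error (MSE), and the case $p=2$ below is a short step from their analysis. Barnes, Dytso, Liu and Poor [8] ask when the optimal $L^p$ estimator is linear. They show that linearity forces a Gaussian prior for $1\le p\le2$, whereas for every $p>2$ it also holds for Gaussian densities modulated by a cosine. We borrow their idea of periodic modulation. Our condition is nonlinear in the prior, however, and it has a different answer.

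### B. Contributions

We assume i.i.d. samples with a finite $p$-th moment, $p\ge2$, Gaussian noise and an average energy budget. The results hold for every $N$ and $K$.

1. *Even exponents:* For $p=2,4,6,\dots$, adaptation strictly helps for every non-Gaussian prior at every SNR (Proposition 2). In this model, absolute continuity therefore does not rule out a gain.
2. *All other exponents:* If $p>2$ is not an even integer, then at each SNR there are non-Gaussian priors for which non-adaptive sensing is exactly optimal (Proposition 3).
3. *All SNRs at once:* For every $p\ge2$, a prior with no gain at any SNR is Gaussian (Proposition 1).

The range $1\le p<2$ is not treated.

### C. Notation

Vectors and matrices are set in bold. We write $[z]^\alpha=\operatorname{sgn}(z)|z|^\alpha$, and $\phi$ is the standard Gaussian density. The relation $a\sim b$ between two functions means $a/b\to1$.

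## II. Bayesian OAS Framework

Fix $N$, $K$ and $p\ge2$. The setting is as follows.

(a) The entries of $\boldsymbol x\in\mathbb R^N$ are i.i.d. with a known prior $q$. The prior has a finite $p$-th moment and is not a point mass.

(b) Subframe $m=1,\dots,M$ delivers
$$\boldsymbol y_m=\mathbf B_m\boldsymbol x+\boldsymbol z_m ,$$
where the noise vectors are independent with law $\mathcal N(\boldsymbol 0,M\sigma^2\mathbf I_K)$.

(c) The matrix $\mathbf B_m\in\mathbb R^{K\times N}$, which is $\mathbf A_m\mathbf W_m$ in [2], is any measurable function of the earlier observations and an independent random seed known to the estimator. A scheme is *non-adaptive* if its matrices depend only on the seed.

(d) The energy satisfies $\mathbb E\sum_m\|\mathbf B_m\|_{\rm F}^2\le MK$. This is the energy spent by the orthogonal algorithm of [2], imposed on average. The SNR per sample is $s=K/(N\sigma^2)$.

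### A. Performance Measure

Performance is measured by $N^{-1}\sum_n\mathbb E|x_n-\hat x_n|^p$. Let $D_{\rm ad}$ be its infimum over all $M$, all schemes and all estimators. Let $D_{\rm na}$ be the same infimum over non-adaptive schemes.

**Definition 1:** Adaptation is *ineffectual at SNR $s$* if $D_{\rm ad}=D_{\rm na}$.

### B. Some Definitions

Let $x$ have law $q$, and let $\theta_t=tx+w_t$ with $w$ an independent Brownian motion. Given the path up to time $t$ with $\theta_t=\theta$, the posterior of $x$ is
$$q_{t,\theta}(\mathrm dx)=\frac{e^{\theta x-tx^2/2}\,q(\mathrm dx)}{L(t,\theta)},$$
where $L$ is the normalizer. Posterior expectation is written $\langle\cdot\rangle$. We use the following quantities.

- The estimate $r(t,\theta)$ minimizes $\langle|x-a|^p\rangle$ over $a$. The minimum is the conditional distortion $d(t,\theta)$. We write $r'=\partial_\theta r$.
- The average distortion is $\mathcal D(t)=\mathbb E\,d(t,\theta_t)$. Its lower convex envelope on $[0,\infty)$ is $\bar{\mathcal D}$, and $\mathbb T=\{t:\mathcal D(t)=\bar{\mathcal D}(t)\}$.
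- The transition operator is $P_h\Phi(t,\theta)=\mathbb E[\Phi(t+h,\theta_{t+h})\mid\theta_t=\theta]$.
- The *decay rate* is $g=\frac p2\,d\,r'$, and $g_t=g(t,\theta_t)$.

For the MSE one has $r'=d$, an identity used in [1], [2]. For $p>2$ the two factors of $g$ are different functions.

## III. Gain over Non-adaptive Sensing

This section reduces the question to whether $g(t,\cdot)$ can be constant.

### A. Decay of the Conditional Distortion

The first lemma extends [5, Proposition 3.1] beyond the MSE.

**Lemma 1:** For $t>0$ and $h\ge0$,
$$r'=\frac{d}{(p-1)\langle|x-r|^{p-2}\rangle}>0,\qquad P_hd=d-\int_0^hP_ug\,\mathrm du. \tag{1}$$
Moreover, $t\mapsto g_t$ is continuous in $L^1$ on $(0,\infty)$, and $P_hd=O(h^{-p/2})$ uniformly.

*Proof:* Let $F(t,\theta,a)=\int|x-a|^pe^{\theta x-tx^2/2}q(\mathrm dx)$. This function is $C^2$ and satisfies
$$\partial_a^2F>0,\qquad \partial_tF+\tfrac12\partial_\theta^2F=0,\qquad \partial_a\partial_\theta F=a\,\partial_aF-pF .$$
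Since $\partial_aF=0$ at $a=r$, the implicit function theorem gives $r'=pF/\partial_a^2F$. This is the first formula.

The function $Ld=F(t,\theta,r)$ then satisfies
$$(\partial_t+\tfrac12\partial_\theta^2)(Ld)=\tfrac12r'\,\partial_a\partial_\theta F=-gL .$$
As $(\partial_t+\frac12\partial_\theta^2)L=0$, we obtain $(\partial_t+\langle x\rangle\partial_\theta+\frac12\partial_\theta^2)d=-g$. This operator is the generator of $(t,\theta_t)$ in the observation filtration. Hence $d+\int g$ is a local martingale. The process $d$ is nonnegative and dominated by the uniformly integrable martingale $\langle|x|^p\rangle$. Localization and monotone convergence give the second formula.

By Cauchy–Schwarz, $g\le\langle|x-r|^{p+2}\rangle$. Optimality of $r$ gives $|r-\theta/t|\le2\langle|x-\theta/t|^p\rangle^{1/p}$. Therefore $\mathbb Eg_t^2\le\mathbb E|3w_t/t|^{2p+4}$, and pathwise continuity implies continuity in $L^1$. The last claim follows by using $(\theta_{t+h}-\theta_t)/h$ as an estimate. ∎

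### B. Decoupling via a Genie

We account for energy sample by sample, as in [7]. Fix a scheme and an index $n$, and reveal the seed and all samples other than $x_n$. Let $\boldsymbol b_m$ be column $n$ of $\mathbf B_m$, and set
$$T_m=\sum_{i\le m}\frac{\|\boldsymbol b_i\|^2}{M\sigma^2},\qquad \Theta_m=\sum_{i\le m}\frac{\boldsymbol b_i^{\mathsf T}(\boldsymbol b_ix_n+\boldsymbol z_i)}{M\sigma^2}.$$
By Bayes' rule, the posterior of $x_n$ after subframe $m$ is $q_{T_m,\Theta_m}$. The increment $h=T_m-T_{m-1}$ is determined by the past. Given the past and $x_n$, the increment of $\Theta$ has law $\mathcal N(hx_n,h)$. Thus $(T_m,\Theta_m)$ moves according to $P_h$, and
$$\mathbb E|x_n-\hat x_n|^p\ge\mathbb E\,d(T_M,\Theta_M). \tag{2}$$
The energy budget says that the average of $\mathbb ET_M$ over $n$ is at most $s$.

Conversely, a row whose only nonzero entry is $b$ observes the scalar process of one sample for a duration $b^2/(M\sigma^2)$. Every two-stage scalar rule of mean duration at most $s$ is therefore realized by a scheme with $M=2\lceil N/K\rceil$.

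**Lemma 2:** The set $\mathbb T$ is closed and unbounded, and it contains $0$. The envelope $\bar{\mathcal D}$ is affine on each gap of $\mathbb T$, and $D_{\rm na}=\bar{\mathcal D}(s)$.

*Proof:* The function $\mathcal D$ is positive and non-increasing. By Lemma 1, it is continuous on $(0,\infty)$ and tends to zero. As $t\downarrow0$, the law of $(x,\theta_t/\sqrt t)$ tends to a product law in total variation. Hence
$$\mathcal D(0+)\ge\sup_{R}\inf_a\mathbb E\min\{|x-a|^p,R\}=\mathcal D(0),$$
and $\mathcal D$ is continuous at $0$ as well.

The convex envelope of a continuous nonnegative function is continuous, touches it at $0$, and is affine where it does not touch. Since $\mathcal D(2t)/2\le\bar{\mathcal D}(t)\le\mathcal D(t)$, the envelope is positive and tends to zero. It cannot be affine on a half-line, so $\mathbb T$ is unbounded.

For a non-adaptive scheme, $T_M$ depends only on the seed. Then (2) and Jensen's inequality give $D_{\rm na}\ge\bar{\mathcal D}(s)$. Equality is attained by duration $s$ if $s\in\mathbb T$, and otherwise by randomizing between the endpoints of the gap containing $s$. ∎

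### C. Conditions for a Gain

**Lemma 3:** If $t>0$ and $g(t,\cdot)$ is not constant, then a two-stage rule of mean duration $t$ has distortion below $\mathcal D(t)$. In particular, let $t=\min(\mathbb T\cap[s,\infty))$. Unless $g(t,\cdot)$ is constant, one adaptation step achieves a distortion below $D_{\rm na}$.

*Proof:* Since $g$ is continuous and $\theta_t$ has a positive density, $g_t$ is not almost surely constant. Choose a threshold $g_{\rm Th}$ which is not an atom of $g_t$ and satisfies $0<\Pr\{g_t>g_{\rm Th}\}<1$.

Observe up to time $t-h$. On the event $\{g_{t-h}>g_{\rm Th}\}$, whose probability we call $\pi_h$, continue for a further duration $h/\pi_h$. The mean duration is $t$. By Lemma 1, the distortion is
$$\mathcal D(t-h)-h\,\mathbb E[g_t\mid g_t>g_{\rm Th}]+o(h).$$
On the other hand, $\mathcal D(t)=\mathcal D(t-h)-h\,\mathbb Eg_t+o(h)$, which is strictly larger for small $h$.

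The optimal rule of Lemma 2 uses the duration $\min(\mathbb T\cap[s,\infty))$ with positive probability. Replacing that branch proves the second claim. ∎

For $p=2$ we have $g=d^2$, so this rule is hard thresholding of the conditional MSE.

**Lemma 4:** Let $\int e^{\epsilon x^2}q(\mathrm dx)<\infty$ for some $\epsilon>0$. Suppose there is $c>0$ such that, for all $\theta$, we have $g(t,\theta)\ge c$ when $t<s$ and $g(t,\theta)\le c$ when $t>s$. Then $D_{\rm ad}=D_{\rm na}=\mathcal D(s)$.

*Proof:* The moment condition extends (1) to $t=0$. Define
$$\Phi=P_{s-t}d+cs\quad(t\le s),\qquad \Phi=d+ct\quad(t\ge s).$$
By (1), $0\le\Phi\le d+ct$. We have $P_h\Phi=\Phi$ when $t+h\le s$, and (1) gives $P_h\Phi\ge\Phi$ when $t\ge s$. The semigroup property yields $P_h\Phi\ge\Phi$ in all cases. For any scheme and any sample, it follows that
$$\mathbb E\,d(T_M,\Theta_M)+c\,\mathbb ET_M\ge\mathbb E\,\Phi(T_M,\Theta_M)\ge\Phi(0,0)=\mathcal D(s)+cs .$$
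Averaging over $n$ and using (2) gives $D_{\rm ad}\ge\mathcal D(s)$. Sensing each sample for duration $s$ attains this value. ∎

For a Gaussian prior of variance $v$, the rate $g$ is a constant multiple of $(t+1/v)^{-p/2-1}$. Lemma 4 thus recovers the fact that Gaussian priors admit no gain at any SNR.

## IV. Characterization of Gaussian Priors

### A. Priors without Gain at Any SNR

An affine estimator alone does not force a Gaussian prior when $p>2$ [8]. It does so once the conditional distortion is also constant.

**Lemma 5:** Let $p\ge2$ and $t>0$. If $r(t,\cdot)$ is affine and $d(t,\cdot)$ is constant, then $q$ is Gaussian.

*Proof:* Put $\mu(\mathrm dx)=e^{-tx^2/2}q(\mathrm dx)$ and suppress $t$. After an affine change of $x$ and a rescaling of $\theta$, we may assume $r(\theta)=\theta$ and $d\equiv C$. Let $\psi(\theta)=e^{-\theta^2/2}L(\theta)$. Since $|\psi'/\psi|=|\langle x-r\rangle|\le C^{1/p}$, the function $\psi$ grows at most exponentially.

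Define $\gamma(y)=\int_0^y[z]^{p-1}e^z\mathrm dz$. Then $0\le\gamma(y)\le y^pe^y$ for $y\ge0$, and $\gamma(y)$ increases from $0$ to $\Gamma(p)$ as $y$ decreases from $0$ to $-\infty$. For fixed $\theta$ and $v\ge0$, set
$$\Xi(v)=\int\gamma\big(v(x-\theta-v)\big)e^{\theta x}\mu(\mathrm dx).$$
With $z=x-\theta-v$, differentiation gives
$$\Xi'(v)=v^{p-1}e^{-v(\theta+v)}\int\big(|z|^p-v[z]^{p-1}\big)e^{(\theta+v)x}\mu(\mathrm dx).$$
The term $[z]^{p-1}$ integrates to zero because $r(\theta+v)=\theta+v$. Hence
$$\Xi'(v)=Cv^{p-1}e^{(\theta^2-v^2)/2}\psi(\theta+v).$$

We have $\Xi(0)=0$. As $v\to\infty$, the part of $\Xi(v)$ with $z>0$ is at most $v\,\Xi'(v)$, which tends to zero. The remaining part tends to $\Gamma(p)L(\theta)$. Therefore
$$\psi(\theta)=\frac{C}{\Gamma(p)}\int_0^\infty v^{p-1}e^{-v^2/2}\psi(\theta+v)\,\mathrm dv .$$

Deny's theorem [9] states the following. If the support of a positive measure $\varsigma$ generates a dense subgroup of $\mathbb R$, then every nonnegative continuous solution of $\psi(\theta)=\int\psi(\theta+v)\varsigma(\mathrm dv)$ is a mixture of exponentials $e^{\alpha\theta}$ with $\int e^{\alpha v}\varsigma(\mathrm dv)=1$. Here $\varsigma$ lives on $(0,\infty)$, so $\alpha$ is unique. Thus $\log L$ is quadratic, and $\mu$ and $q$ are Gaussian. ∎

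**Proposition 1:** Let $p\ge2$. Adaptation is ineffectual at every $s>0$ if and only if $q$ is Gaussian.

*Proof:* Sufficiency was noted after Lemma 4. For necessity, Lemma 3 shows that $g(t,\cdot)$ is constant for each positive $t\in\mathbb T$.

Consider a gap $(t_1,t_2)$ of $\mathbb T$ with $t_1>0$, and let $\Delta=\mathbb E[\int_{t_1}^{t_2}g_u\mathrm du\mid\theta_{t_1}]$. Suppose that the event $\{\Delta>\mathbb E\Delta\}$ has probability $\pi_1>0$. Continue from $t_1$ to $t_2$ exactly on this event. The distortion is then below
$$\mathcal D(t_1)-\pi_1\mathbb E\Delta=\bar{\mathcal D}\big(t_1+\pi_1(t_2-t_1)\big),$$
which is a gain at SNR $t_1+\pi_1(t_2-t_1)$. Hence $\Delta$ is almost surely constant.

Fix a positive $t\in\mathbb T$. By Lemma 1, $d(t,\theta_t)=\mathbb E[\int_t^\infty g_u\mathrm du\mid\theta_t]$. Splitting the integral into $\mathbb T$ and its gaps shows that $d(t,\cdot)$ is constant. Since $g(t,\cdot)$ is constant, so is $r'$, and Lemma 5 applies. ∎

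### B. Even Exponents

For even $p$, a single SNR suffices. To treat the conditional distortion and the decay rate together, we consider the condition
$$d(t,\theta)\,r'(t,\theta)^\kappa=C\quad\text{for all }\theta\in\mathbb R, \tag{3}$$
with $\kappa\in\{0,1\}$ and a constant $C>0$.

**Proposition 2:** Let $p\ge2$ be an even integer, and let $q$ be non-Gaussian. Then, for every $t>0$, neither $d(t,\cdot)$ nor $g(t,\cdot)$ is constant. Consequently, at every SNR, a scheme with one adaptation step achieves a distortion below $D_{\rm na}$.

*Proof:* Assume (3). By Lemmas 3 and 5, it suffices to show that $r$ is affine. We do so by continuing $r$ to the complex plane.

Let $\nu=p-1$ and $\mu(\mathrm dx)=e^{-tx^2/2}q(\mathrm dx)$. Define the entire functions
$$m_j(\theta,a)=\int(x-a)^je^{\theta x}\mu(\mathrm dx)=\sum_{i=0}^j\binom ji(-a)^{j-i}L^{(i)}(\theta).$$
Because $p$ is even, for real $\theta$ we have
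$$m_\nu(\theta,r)=0,\qquad m_p(\theta,r)\,(r')^\kappa=CL(\theta). \tag{4}$$
The first equation is polynomial in $r$ with entire coefficients, and $r$ is a simple root. Thus $r$ continues analytically along every path that avoids a certain closed discrete set. At each exceptional point $\theta_0$, every branch is a convergent Puiseux series in $z=\theta-\theta_0$; see [10, §8]. All branches satisfy (4).

*Step 1: There are no poles.* Suppose $r\sim wz^{-\alpha}$ with $\alpha>0$ and $w\ne0$. Let $k\ge0$ be the order of vanishing of $L$ at $\theta_0$, and consider
$$\frac{m_j(\theta,r)}{(-r)^jL}=\sum_{i=0}^j\binom ji(-r)^{-i}\frac{L^{(i)}}L. \tag{5}$$
For $i\le k$, term $i$ is asymptotic to $\binom ji\frac{k!}{(k-i)!}(-rz)^{-i}$. The terms with $i>k$ are $o(|rz|^{-k})$. If $\alpha\ne1$, one term dominates, which contradicts $m_\nu=0$. Hence $\alpha=1$, and (5) tends to
$$(-1)^jw^{-k}e^w\chi^{(j)}(w),\qquad \chi(w)=w^ke^{-w}.$$

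It follows that $\chi^{(\nu)}(w)=0$. Counted with multiplicity, $\chi^{(\nu)}$ has $\min\{k,\nu\}$ nonzero zeros. Rolle's theorem on $(0,\infty)$ produces that many distinct ones, so all are simple. Thus $\chi^{(p)}(w)\ne0$. Both $|m_p/L|$ and $|r'|$ then tend to infinity, which contradicts (4).

*Step 2: There are no branch points.* By Step 1, $r=a_0+b$ with $b\to0$ as $z\to0$. Put $c_j=m_j(\theta_0,a_0)$, so that $c_\nu=0$. For independent variables $z$ and $b$,
$$e^{-a_0z}m_\nu(\theta_0+z,a_0+b)=\sum_{i\ge0}\sum_{l=0}^{\nu}\binom\nu l\frac{z^i(-b)^l}{i!}\,c_{\nu+i-l}. \tag{6}$$

Let $I\ge1$ be minimal with $c_{\nu+I}\neq0$. It exists, since otherwise $(x-a_0)^\nu\mu(\mathrm dx)$ has a vanishing Laplace transform and $\mu$ is a point mass. Let $J\in\{1,\dots,\nu\}$ be minimal with $c_{\nu-J}\ne0$. It exists, since otherwise (6) is $z^I$ times a function that is nonzero at the origin, and no branch could vanish there.

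Each monomial present in (6) has $l-i\ge J$ or $i-l\ge I$. Hence (6) equals
$$\alpha_1b^JU_1(z,b)+\alpha_2z^IU_2(z,b), \tag{7}$$
where $\alpha_1\alpha_2\ne0$, and $U_1,U_2$ are holomorphic and equal to $1$ at the origin.

Fix a determination of $\zeta=z^{1/J}$ and substitute $b=\zeta^Iw$. Along a branch, $w$ tends to a root of $\alpha_1w^J+\alpha_2$. These roots are simple, so by the implicit function theorem the limit determines the branch. Suppose that one turn around $\theta_0$ carries $b$ to a different branch $\tilde b$. Then
$$\tilde b\sim\eta b,\qquad\tilde b'\sim\eta b',\qquad\eta^J=1,\quad\eta\ne1 .$$

If $\kappa=1$, we use $\partial_\theta m_\nu=m_p+a\,m_\nu$. Together with (7), this gives $m_p\sim\alpha_2Iz^{I-1}$ on both branches. The ratio of the two values of $m_pr'$ tends to $\eta$, although both equal $CL$ by (4).

If $\kappa=0$, then $m_p$ takes the same value on both branches. Since $\partial_am_p=-p\,m_\nu$, the integral of $m_\nu(\theta,\cdot)$ from $a_0+b$ to $a_0+\tilde b$ vanishes. By (7) and $\alpha_1b^J\sim-\alpha_2z^I$, this integral is asymptotic to
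$$\frac J{J+1}\,\alpha_2z^I(\eta-1)\,b\ne0 .$$

Both cases are contradictory. Every branch is therefore holomorphic at every exceptional point, and $r$ is entire by the monodromy theorem.

*Step 3: The growth is subquadratic.* The function $L$ is transcendental, and $|L(\theta)|\le e^{|\theta|^2/(2t)}$. Gundersen's estimate [11, Corollary 2] states that a transcendental entire function of finite order $\varrho$ satisfies
$$|L^{(i)}(\theta)/L(\theta)|\le|\theta|^{i(\varrho-1+\epsilon)},\qquad 1\le i\le\nu,$$
for any given $\epsilon>0$ and all $|\theta|>1$ outside a set of finite logarithmic measure. Here $\varrho\le2$, and we take $\epsilon=1/2$.

If $|r|\ge2\nu|\theta|^{3/2}$ at such a point, then term $i$ of (5) with $j=\nu$ has modulus at most $2^{-i}$, so the sum cannot vanish. Hence $|r|<2\nu|\theta|^{3/2}$ on arbitrarily large circles. By Cauchy's estimates, $r$ is affine. ∎

## V. Non-Gaussian Priors without Gain

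When $p$ is not an even integer, $|z|^p$ has a singularity at the origin. We use it to construct periodic modulations of a Gaussian density that satisfy (3) exactly. Throughout this section, $p>2$ is not an even integer, $\kappa\in\{0,1\}$ and $\ell=p+1-2\kappa$.

### A. The Linearized Condition

Let $e_j(z)=|z|^j$ for $j\in\{0,p-2,p\}$, and let $e_{p-1}(z)=[z]^{p-1}$. Define
$$k_j(\zeta)=\int e_j(z)\phi(z)e^{\mathrm i\zeta z}\mathrm dz,\qquad \lambda(\xi)=(1+\kappa)\frac{k_p(\xi)}{k_p(0)}-\kappa\frac{k_{p-2}(\xi)}{k_{p-2}(0)}-k_0(\xi).$$
Note that $k_0(\zeta)=e^{-\zeta^2/2}$.

**Lemma 6:** On the sectors $|\arg(\pm\zeta)|\le\pi/8$, we have $k_j(\zeta)=O(|\zeta|^{-j-1})$. The function $\xi^\ell\lambda(\xi)$ has a nonzero limit as $\xi\to\infty$. Moreover, $\lambda$ has finitely many positive zeros and changes sign at one of them at least.

*Proof:* Split the integral at $0$. In $\int_0^\infty z^j\phi(z)e^{\pm\mathrm i\zeta z}\mathrm dz$, rotate the ray of integration by $\pm\pi/5$. For $|\arg\zeta|\le\pi/8$, the integrand is then bounded by $|z|^je^{-c|\zeta z|}$ with $c>0$. Together with parity, this proves the first claim. For $j\in\{p-2,p\}$, dominated convergence gives
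$$\lim_{\xi\to\infty}\xi^{j+1}k_j(\xi)=-2\phi(0)\,\Gamma(j+1)\sin(\pi j/2). \tag{8}$$
This limit is nonzero because $p$ is not an even integer, and the second claim follows. As $\lambda$ is entire, it has finitely many positive zeros.

Put $H(\xi)=e^{\xi^2/2}k_p(\xi)/k_p(0)$. Integration by parts gives
$$H''-\xi H'+pH=0,\qquad H(0)=1,\quad H'(0)=0,$$
and $e^{\xi^2/2}k_{p-2}(\xi)/k_{p-2}(0)=-H''/p$. Hence
$$e^{\xi^2/2}\lambda(\xi)=H+\kappa\xi H'/p-1,$$
which is negative for small $\xi>0$. It remains to find a point where $H>1$ and $H'>0$.

The function $V=-H'$ is positive for small $\xi>0$ and satisfies
$$\big(e^{-\xi^2/2}(\xi V'-V)\big)'=-(p-2)\,\xi e^{-\xi^2/2}V .$$
If $V$ were positive on $(0,\infty)$, then $(V/\xi)'\le-c\,e^{\xi^2/2}/\xi^2$ for $\xi\ge1$ and some $c>0$, which is impossible. So $H'$ has a first positive zero $\xi_1$.

Sonin's function $E=H^2+(H')^2/p$ has derivative $2\xi(H')^2/p$ and is strictly increasing on $(0,\infty)$. Thus $H(\xi_1)<-1$, and $H$ starts to rise after $\xi_1$. As long as $|H|\le|H(\xi_1)|$, we have $(H')^2\ge p\,(E(\xi)-E(\xi_1))$, and this bound is positive and increasing. Therefore $H$ keeps rising until it exceeds $1$. ∎

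### B. Derivation of the Priors

**Proposition 3:** Let $p>2$ not be an even integer, and let $s,v>0$. Consider priors with density proportional to
$$e^{-x^2/(2v)}f\big(\sqrt{s+1/v}\;x\big), \tag{9}$$
where $f$ is positive, even, periodic and non-constant. Each of the following properties holds for some such $f$, which can be taken arbitrarily close to $1$ in $C^2(\mathbb R)$:

(a) Adaptation is ineffectual at SNR $s$, and $D_{\rm ad}=D_{\rm na}=\mathcal D(s)$.

(b) The conditional distortion $d(s,\cdot)$ is constant.

These priors are non-Gaussian, and they are log-concave when $f$ is close enough to $1$.

*Proof:* We first solve (3) at $t=s$, with $\kappa=1$ for (a) and $\kappa=0$ for (b). After rescaling $x$ and $\theta$, the posterior at $t=s$ has density proportional to $e^{\theta x-x^2/2}f(x)$.

*Step 1: Function spaces.* Let $\mathcal A^\alpha$ be the Banach algebra of real $2\pi$-periodic functions with norm $\sum_n(1+|n|)^\alpha|u_n|$, where $u_n$ are the Fourier coefficients. Let $\omega_0$ be the largest positive zero at which $\lambda$ changes sign. We seek
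$$f(x)=1+u(\omega x),$$
with $\omega$ near $\omega_0$ and $u\in\mathcal A^2$ small, even and of mean zero. Set
$$S_j(y,\beta)=\int e_j(z)\phi(z)e^{\beta z}\big(1+u(y+\omega z)\big)\mathrm dz .$$
For $y=\omega a$ and $\theta=a+\beta$, we have $\langle e_j(x-a)\rangle=S_j/S_0$. We need $j\in\{0,p\}$ when $\kappa=0$, and all four indices when $\kappa=1$.

Let $\beta$ be a function in $\mathcal A^{2+\ell}$, and let $f_n$ be the Fourier coefficients of $1+u$. Then
$$S_j(y,\beta(y))=\sum_{l\ge0}(-\mathrm i\beta(y))^l\sum_n\frac{k_j^{(l)}(n\omega)}{l!}f_ne^{\mathrm iny}. \tag{10}$$
Apply Cauchy's estimate on unit discs, using Lemma 6 and the formula for $k_0$. For the indices needed, it gives
$$|k_j^{(l)}(n\omega)|/l!\le C'(1+|n|)^{-\ell},$$
uniformly in $l$ and in $\omega$ within a small complex disc around $\omega_0$. Hence (10) is an analytic function of $(\beta,u,\omega)$ with values in $\mathcal A^{2+\ell}$ when $\|\beta\|<1$. The same holds for $\partial_\beta S_j$.

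*Step 2: Eliminating the estimator.* Impose the auxiliary equation
$$S_{p-1}=0\quad(\kappa=1),\qquad \partial_\beta\log(S_p/S_0)=0\quad(\kappa=0).$$
It holds at $u=\beta=0$. There, its derivative in $\beta$ is multiplication by $k_p(0)$ or by $p$, respectively. The implicit function theorem gives a unique small solution $\beta\in\mathcal A^{2+\ell}$, analytic in $(u,\omega)$. By uniqueness, $\beta$ is odd.

With this $\beta$, let $\Psi(u,\omega)$ be the even function
$$(1+\kappa)\log S_p-\kappa\log S_{p-2}-\log S_0$$
minus its mean. We claim that $\Psi=0$ implies (3).

The curve $\theta=a+\beta(\omega a)$ covers every real $\theta$. If $\kappa=1$, the auxiliary equation says that $r(\theta)=a$ on this curve. By (1), $(p-1)\,d\,r'=S_p^2/(S_0S_{p-2})$, which is constant. If $\kappa=0$, the function $R(a,\theta)=\langle|x-a|^p\rangle$ is constant along the curve, and $\partial_\theta R=0$ there. So $\partial_aR=0$ there as well. Convexity gives $r(\theta)=a$, and $d$ is constant.

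*Step 3: Bifurcation.* We follow Krasnosel'skii's degree argument [12]. We have $\Psi(0,\omega)=0$. For the even kernels, $\partial_\beta S_j$ vanishes at $u=\beta=0$. Hence
$$\partial_u\Psi(0,\omega)\cos ny=\lambda(n\omega)\cos ny,\qquad n\ge1 .$$

Choose $n_0$ such that $\lambda(n\omega_0)\ne0$ for all $n>n_0$. On these modes, Lemma 6 shows that $\partial_u\Psi(0,\omega_0)$ is an isomorphism from $\mathcal A^2$ to $\mathcal A^{2+\ell}$. The implicit function theorem solves the corresponding components of $\Psi=0$. It expresses the high modes of $u$ through $\omega$ and the low modes $\boldsymbol u\in\mathbb R^{n_0}$. The high modes are $O(|\boldsymbol u|^2)$, because the linearization is diagonal.

What remains is a smooth equation $G(\boldsymbol u,\omega)=\boldsymbol 0$ in $\mathbb R^{n_0}$, with
$$G(\boldsymbol 0,\omega)=\boldsymbol 0,\qquad \det\partial_{\boldsymbol u}G(\boldsymbol 0,\omega)=\prod_{n=1}^{n_0}\lambda(n\omega).$$
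By the choice of $\omega_0$, only the first factor changes sign at $\omega_0$. Fix a small $\delta>0$, so that the determinant has opposite signs at $\omega_0\pm\delta$. For all small $\epsilon>0$, the maps $G(\cdot,\omega_0\pm\delta)$ have Brouwer degrees $1$ and $-1$, in some order, on the ball $|\boldsymbol u|<\epsilon$. By homotopy invariance, $G$ has a zero with $|\boldsymbol u|=\epsilon$ and $|\omega-\omega_0|\le\delta$.

This gives non-constant solutions of (3) with $\|f-1\|_{C^2}=O(\epsilon)$, and it proves (b).

*Step 4: Optimality among all schemes.* Let $\kappa=1$, so that $g(s,\cdot)$ equals a constant $c>0$. In the rescaled variable, the posteriors at time $t\ge0$ have densities proportional to
$$e^{-\tau(x-\bar x)^2/2}f(x),\qquad\tau=\frac{1+vt}{1+vs},\quad\bar x\in\mathbb R .$$
Define
$$Z_j=\int e_j(z)\phi(z+a)f\Big(\bar x+\frac{z+a}{\sqrt\tau}\Big)\mathrm dz .$$
By (1), $g$ is a fixed multiple of $\tau^{-p/2-1}Z_p^2/(Z_0Z_{p-2})$, evaluated at the root $a$ of $Z_{p-1}=0$.

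The following bounds are uniform in $\bar x\in\mathbb R$, $|a|\le1$ and $\tau\ge1/(1+vs)$. The quantities $Z_j$ and $\partial_aZ_j$ differ by $O(\epsilon)$ from their values for $f\equiv1$, and $\tau\partial_\tau Z_j=O(\epsilon)$. Also, $\partial_aZ_{p-1}=-(p-1)Z_{p-2}$ is bounded away from zero. The root therefore satisfies $a=O(\epsilon)$ and $\tau\partial_\tau a=O(\epsilon)$. At fixed $\bar x$, we obtain
$$\tau\,\partial_\tau\log g=-\frac p2-1+O(\epsilon)<0$$
for small $\epsilon$. Since $g=c$ at $\tau=1$ for every $\bar x$, we have $g>c$ for $t<s$ and $g<c$ for $t>s$. Lemma 4 proves (a).

Finally, $\log f$ is periodic and non-constant, so (9) is not Gaussian. Since $(\log f)''=O(\epsilon)$, it is log-concave for small $\epsilon$. ∎

### C. Discussion

For $p=3$ and $\kappa=1$, the series solution for $H$ gives
$$e^{\xi^2/2}\lambda(\xi)=\sum_{n\ge1}\frac{2n+3}{(2n-1)(2n-3)}\,\frac{(\xi^2/2)^n}{n!}.$$
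Its only positive zero is $\omega_0\approx2.45$, which fixes the approximate frequency of the modulation.

By Lemma 5, no non-Gaussian prior satisfies (3) for both values of $\kappa$ at the same $t$. For the priors constructed in (a), the conditional distortion thus varies with the observation, yet no scheme can profit from it. For those in (b), it is constant at $t=s$, yet Lemma 3 improves on uniform sensing. Beyond the MSE, the quantity that signals a gain is $d\,r'$ rather than $d$.

The sign change of $\lambda$ also occurs for $p=4,6,\dots$, so the linearized condition has periodic solutions for these exponents too. The construction breaks down because the limit (8) vanishes. Proposition 2 shows that no other construction can succeed.

## VI. Conclusion

We have considered i.i.d. signals in Gaussian noise under an average energy budget and a $p$-th power distortion with $p\ge2$. In this setting, the absence of an adaptation gain at a given SNR characterizes Gaussian priors exactly when $p$ is an even integer. The same holds for constancy of the conditional distortion. Absence of a gain at all SNRs characterizes Gaussian priors for every $p\ge2$.

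Proposition 2 shows that the gain is positive but does not bound its size. A bound in terms of the distance of the prior from the Gaussian family remains open, as does the range $1\le p<2$.
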